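# The Price of Hindsight in Cloud Resource Reservation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud operator reserves resources before seeing the demand and may under-provision in at most a fraction $\epsilon$ of $T$ slots. The natural benchmark is the cheapest static reservation that meets this guarantee in hindsight. Sublinear regret against this oracle is impossible, so earlier work has mostly weakened it. We keep the oracle and ask what share of its savings over peak provisioning can be obtained online. We give a policy that never exceeds the violation budget and, on every workload, obtains in expectation a share $e/(e+\ln 4-1)>0.8755$, up to an additive $o(T)$ term. The constant does not depend on $\epsilon$, and it holds for any finite menu of reservations with known costs and a safe option. We also prove that no policy guarantees more than $e^2/(1+e^2)<0.8808$ as $\epsilon\to0$, and that policies with no regret on i.i.d. workloads are limited to $3/4$. When the policy has $\beta$ times the oracle's budget, we find the optimal share exactly for $\beta\in[1/2,3/4]$ and show that the optimal loss is $e^{-\Theta(\beta)}$ for large $\beta$.**

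## I. Introduction

Reserving for peak demand is safe and expensive. An operator who tolerates violations in a fraction $\epsilon$ of the slots could instead reserve the $(1-\epsilon)$-quantile of the workload, but this quantile is known only at the end of the horizon. Liakopoulos, Paschos and Spyropoulos [1] posed the problem of matching this *$T$-slot oracle* online, with no model of the demand. Their setting has a feature that most of online learning lacks: the adversary controls the constraint, while *the cost is fixed and known*.

The guarantee given in [1] concerns a weaker benchmark, which must respect the violation rate in every window of $K=o(T)$ slots. Their experiments, however, compare their policy THOR with the $T$-slot oracle, and the two benchmarks can be far apart. A single burst of peak demand that lasts more than $\epsilon K$ slots forces the window benchmark to reserve the peak throughout, while the oracle may reserve almost nothing. We return to the original question: *how much of the oracle's advantage can a feasible online policy guarantee?* The answer is about 88%.

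### A. Prior Work

Mannor, Tsitsiklis and Yu [2] showed that sublinear regret is impossible under an adversarial time-average constraint, and that a convex envelope of the benchmark is attainable instead. The impossibility was recently established for reservations [3] and for conformal prediction [4]. No-regret results therefore restrict the benchmark. It is required to be feasible in every slot [5], [6], to be feasible in every short window [1], [3], [7], to spend at a nearly uniform pace [8], or to incur only $o(T)$ violations [4].

A second line of work bounds a competitive ratio. For adversarial bandits with knapsacks, whose benchmark may also stop early, the guaranteed share is of order $1/\log T$ [9], [10] or $\epsilon$ [11]. It is a constant if the optimal value is revealed in advance [9], [10]. The guarantee of [12] for general long-term constraints is also of order $\epsilon$ in our problem. Srinivas [13] competes with the hindsight oracle for prediction intervals, but pays a factor greater than 3 in length and a logarithmic factor in violations.

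The strongest guarantee that we can extract from earlier work is $3/4$. For slowly varying consumption, Fikioris and Tardos [14] obtain the reward of any action after it is scaled down in each slot to fit the per-slot budget. Since $\min\{1,1/u\}\ge1-u/4$, this gives $3/4$ of our oracle when rewards are fixed. The same inequality applies to the envelope of [2]. We show that policies which pace their budget in this way cannot do better.

Our analysis uses exponential weights [15] and a drift argument in the style of [16]. The idea of guarding at all times against an abrupt change of the input, and of proving impossibility with a random change time, comes from one-way trading [17]; see also [9].

### B. Our Contribution

- We propose the Two-Ratio Reservation (TRR) policy. It is feasible on every sample path and guarantees more than $7/8$ of the oracle's savings for every $\epsilon$ (Theorem 1).
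- We prove that this share is within $0.0053$ of the best that can be guaranteed for all $\epsilon$, already for one resource (Theorem 2). We do not close this remaining gap.
- We give the policy a budget of $\beta\epsilon T$ violations. For $\beta\in[1/2,3/4]$ the two bounds coincide. To lose only a share $\gamma$ of the savings, $\beta=\Theta(\log(1/\gamma))$ is necessary and sufficient (Corollary 1).
- The same guarantees hold for convex problems in any dimension and under bandit feedback (Corollary 2).

## II. System Model

**Requests and reservations.** We normalize the peak demand and the unit cost to 1. In slot $t=1,\dots,T$ the policy reserves $x_t\in[0,1]$, and then the request $\lambda_t\in[0,1]$ is revealed. The horizon $T$ is known. The policy may randomize. The adversary knows the policy and the past, but not the random draw of the current slot.

**Savings.** Reservation $x$ saves $s(x)=1-x$ relative to the peak. The total savings of the policy are $S_T=\sum_t s(x_t)$.

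**Violation guarantees.** Let $v_t(x)=\mathbb 1\{\lambda_t>x\}$ and $B=\epsilon T$, with $\epsilon\in(0,1]$. A policy is *$\beta$-feasible* if
$$\sum_{t=1}^T v_t(x_t)\le\beta B\quad\text{on every sample path.}$$
It is *feasible* if this holds with $\beta=1$.

**Oracle.** The $T$-slot oracle uses a static reservation $x^*$ whose savings per slot are
$$s^*=\max\Big\{s(x):\ \sum_{t=1}^T v_t(x)\le B\Big\}.$$
A policy *guarantees the share $c$* if $\mathbb E[S_T]\ge c\,Ts^*-o(T)$, uniformly over request sequences, for fixed $\epsilon$. Equivalently, its regret against the oracle is at most $(1-c)Ts^*+o(T)$.

### A. General Menus

Our policy uses little of this structure. A *menu* is a set $\mathcal X$ of $N\ge2$ reservations with known savings $s(x)\in[0,1]$. The adversary picks arbitrary functions $v_t:\mathcal X\to[0,1]$, each revealed at the end of its slot. There is a safe reservation $x_{\rm safe}$ with $s(x_{\rm safe})=0$ and $v_t(x_{\rm safe})=0$ for all $t$. For a distribution $\pi$ on $\mathcal X$ we write $f(\pi)=\sum_x\pi(x)f(x)$.

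For one resource we use a uniform grid with $\lceil T^{1/3}\rceil+1$ points. Rounding the oracle up to the grid costs at most $T^{2/3}$. Several resources with separate budgets, as in [1], are served by one copy of the policy each. A joint guarantee, under which a slot is violated if any resource is short, corresponds to a menu of vectors.

Fixed savings are essential, as the spend-or-save examples in [9], [14] show. Let $k=\lfloor1/\epsilon\rfloor$ actions be active in turn for $B$ slots each, with unit violations and with savings that double from one action to the next. If the sequence may end after any turn, no feasible policy guarantees a share above $2/k$.

### B. Two Barriers

The next proposition explains why a new kind of policy is needed. For i.i.d. requests, the $K$-slot benchmark of [1] is the $(1-\epsilon)$-quantile of the request distribution for every $K$. Part (b) therefore applies to any policy with the no-regret property sought there.

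**Proposition 1** (Barriers). *Consider one resource and $\epsilon\le1/2$.*

*(a) A deterministic feasible policy guarantees a share of at most $\epsilon$.*

*(b) Suppose that a policy has at most $\epsilon T+o(T)$ expected violations. Suppose also that either (i) on i.i.d. requests it has regret $o(T)$ against the $(1-\epsilon)$-quantile, or (ii) it has at most $\epsilon T/2+o(T)$ expected violations in the first half of the horizon. Then it guarantees a share of at most $3/4$.*

*Proof.* (a) Set $\lambda_t=\mathbb 1\{x_t<1\}$. The policy saves only in violated slots, so $S_T\le\epsilon T$. The reservation $x=0$ is violated in exactly the same slots, so $s^*=1$.

(b) Fix a small $\gamma>0$. Let the requests be i.i.d., equal to $1$ and to $1/2-\gamma$ with probability $\epsilon$ each, and $0$ otherwise. The quantile saves $1/2+\gamma$ per slot. With $p(x)=\mathbb P(\lambda_t>x)/\epsilon\in\{0,1,2\}$ we have
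$$s(x)\le(1/2+\gamma)\,p(x)-2\gamma\,\mathbb 1\{p(x)=2\}.$$
Under (i), summing over the horizon shows that $p(x_t)=2$ in only $o(T)$ slots in expectation. The expected savings in the first half are then at most $(1/2+\gamma)T/2+o(T)$. Under (ii), summing over the first half gives the same bound.

Now set all requests after slot $(1-\gamma)T/2$ to zero. Then $s^*=1$ with probability tending to one, while $\mathbb E[S_T]\le(3/4+\gamma)T+o(T)$. Let $\gamma\to0$. □

## III. Two-Ratio Online Learning Algorithm

We build the policy from a score for each static reservation, a schedule that weights the two parts of the score, and a drift inequality.

### A. The Two Ratios

We measure violations in units of $B$ and savings in units of $T$. After slot $t$, the static reservation $x$ has remaining budget
$$r_t(x)=1-\frac1B\sum_{k\le t}v_k(x).$$
The oracle always belongs to $\mathcal A_t=\{x:r_t(x)\ge0\}$. Let $\rho_t$ be the remaining budget of the policy and $W_t$ its savings so far. Both are computed from conditional expectations, as specified in Section III-D.

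A reservation is a threat if it has much budget left compared with the policy, or if it saves much compared with the policy. We add these two ratios.

**Definition 1** (Score). *Let $H(\rho)=\rho$ for $\rho\le1$ and $H(\rho)=e^{\rho-1}$ for $\rho\ge1$. Given functions $R$ and $w$ on $[0,1]$, the score of $x$ is*
$$D_t(x)=R(t/T)\,\frac{r_t(x)}{H(\rho_t)}+w(t/T)\,\frac{s(x)}{W_t}.\tag{1}$$

The policy will keep all scores in $\mathcal A_t$ below $1+o(1)$. Applied to $x_{\rm safe}$, this keeps $\rho_t$ positive. Applied to $x^*$ near the end of the horizon, it gives the share $w(1)$.

### B. Schedules

**Definition 2** (Admissible Schedule). *A pair $(w,R)$ of functions on $[0,1]$ with Lipschitz derivatives is admissible for $\beta$ if:*

*(S1) $R(0)=H(\beta)$, $R(1)=0$ and $R'\le-1/4$;*

*(S2) $w(0)=0$, $w(\tau)>0$ for $\tau>0$, $w'\ge0$ and $\tau w'(\tau)\le2w(\tau)$;*

*(S3) on $[0,1)$, with $\kappa=-wR'/R$ and $\bar\kappa=\min\{\kappa,1\}$,*
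$$w'\le2\sqrt{\kappa R}\qquad\text{and}\qquad w'\le2\sqrt{\bar\kappa}-\bar\kappa .$$

These conditions imply $R(\tau)\ge(1-\tau)/4$, $w'\le1$ and $w'(0)=0$.

**Lemma 1** (Explicit Schedules). *For $\beta\in[1/2,3/4]\cup[1,\infty)$ there is an admissible schedule with $w(1)=c(\beta)$, where*
$$c(\beta)=\begin{cases}\dfrac1{1+e^{2-4\beta}}, & 1/2\le\beta\le3/4,\\[2ex] \dfrac1{1+(\ln4-1)e^{-\beta}}, & \beta\ge1.\end{cases}$$

*Proof.* **Case $\beta\ge1$.** Put $h=e^{\beta-1}$ and $\omega=1/(e^\beta+\ln4-1)$. For $\tau\le\omega\ln4$ let $\xi=e^{-\tau/(2\omega)}\in[1/2,1]$ and
$$w=4\omega(1-\xi)^2,\qquad R=h\xi^2 .$$
Here $w'=4\xi(1-\xi)$, $R'=-R/\omega$ and $\kappa=4(1-\xi)^2\le1$. Hence $2\sqrt\kappa-\kappa=w'$ and $2\sqrt{\kappa R}=\sqrt h\,w'\ge w'$, which is (S3). Also $w'/w=1/\big(\omega(e^{\tau/(2\omega)}-1)\big)\le2/\tau$.

For $\tau\ge\omega\ln4$ let $w=\tau-(\ln4-1)\omega$. This is at least $\tau/2$, and it grows from $\omega$ to $w(1)=e^\beta\omega=c(\beta)$. Let
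$$R=\frac{h\omega}{4w}\quad\text{if }w\le h\omega,\qquad R=\frac14\ln\frac{e^\beta\omega}{w}\quad\text{if }w\ge h\omega .$$
On the first range $\kappa=1$ and $R\ge1/4$. On the second, $R\le1/4$ and $\kappa=1/(4R)\ge1$. So (S3) holds on both with $w'=1$. The values and derivatives of $w$ and $R$ agree at the junctions, and $R'\le-1/4$ throughout.

**Case $\beta\in[1/2,3/4]$.** Put $\ell=1/(1+e^{4\beta-2})\le1/2$. For $\tau\le2\ell$ let
$$w=\frac{\tau^2}{4\ell},\qquad R=\beta-\frac{\tau}{4\ell}.$$
Then $4\kappa R=(w')^2$, which gives the first inequality of (S3). Moreover,
$$4R=4\beta-2w'\le3-2w'\le\big(1+\sqrt{1-w'}\big)^2 .$$
Hence $\sqrt\kappa\ge w'/(1+\sqrt{1-w'})=1-\sqrt{1-w'}$, which gives the second.

For $\tau\ge2\ell$ let $w=\tau-\ell$ and $R=\beta-\frac12-\frac14\ln(w/\ell)$. Then $R\le1/4$ and $\kappa=1/(4R)\ge1$, so (S3) holds. The choice of $\ell$ gives $R(1)=0$ and $w(1)=1-\ell=c(\beta)$. Values and derivatives agree at $2\ell$, and the remaining conditions are immediate. □

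### C. Drift of the Score

Suppose that a distribution $\pi$ is concentrated on the highest scores, with $r=r_t(\pi)$ and $s=s(\pi)$. The policy follows $\pi$ with probability $q=\min\{1,\rho/r\}$, where $q=1$ if $r=0$, and otherwise uses $x_{\rm safe}$.

With this choice, a violation cannot increase $r/H(\rho)$ to first order. The unknown function $v_t$ thus drops out of the drift bound. What remains is the effect of the schedule and of the savings, and these are known in advance.

**Lemma 2** (Drift Inequality). *Let the schedule be admissible. Let $\tau\in[0,1)$, $\rho,W>0$, $r\in[0,1]$, $s\ge0$ and $q=\min\{1,\rho/r\}$. If $Rr/H(\rho)+ws/W\ge1$ at $\tau$, then*
$$\Gamma\triangleq\frac{R'r}{H(\rho)}+\frac{w's}{W}-\frac{q\,w\,s^2}{W^2}\le0 .$$

*Proof.* At $\tau=0$ we have $w=w'=0$, and the claim is clear. For $\tau>0$ put $z=Rr/H(\rho)$ and $y=ws/W$. Then $w\Gamma=w'y-\kappa z-qy^2$.

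If $q<1$, then $\rho<r\le1$, so $H(\rho)=\rho$ and $q=R/z$. Therefore
$$\kappa z+qy^2=\kappa z+Ry^2/z\ge2\sqrt{\kappa R}\,y\ge w'y .$$
If $q=1$, we use $z\ge\max\{0,1-y\}$ to get
$$\kappa z+y^2\ge\bar\kappa(1-y)+y^2=(y-\sqrt{\bar\kappa})^2+(2\sqrt{\bar\kappa}-\bar\kappa)\,y\ge w'y .\qquad\square$$

### D. Online Reservation Policy

---

**Two-Ratio Reservation (TRR)**

**Parameters:** the schedule of Lemma 1, $\ \delta=(\ln N/B)^{1/3}$, $\ \eta=(\ln N)/\delta$, $\ n=\lfloor(1-\delta)T\rfloor$.

**Initialization:** $\rho_0=\beta$, $\ W_0=\delta$.

**For $t=0,\dots,n-1$:**

1. Set $\pi_t(x)\propto e^{\eta D_t(x)}$ on $\mathcal A_t$, and $q_t=\min\{1,\rho_t/r_t(\pi_t)\}$.
2. With probability $q_t$ draw $\tilde x_{t+1}$ from $\pi_t$. Otherwise set $\tilde x_{t+1}=x_{\rm safe}$.
3. (Guard.) Reserve $\tilde x_{t+1}$, unless the violations incurred so far exceed $\beta B-1$. In that case reserve $x_{\rm safe}$.
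4. Observe $v_{t+1}$ and update
$$\rho_{t+1}=\rho_t-\frac{q_t\,v_{t+1}(\pi_t)}{B},\qquad W_{t+1}=W_t+\frac{q_t\,s(\pi_t)}{T}.$$

After slot $n$, or if ever $\rho_t\le0$, reserve $x_{\rm safe}$ until the end.

---

Each slot takes $O(N)$ operations.

## IV. Performance Analysis

We first bound the scores on every sample path, and then deduce the guarantee of TRR. The impossibility result follows. Constants in $O(\cdot)$ depend only on $\beta$.

### A. Upper Bound on the Scores

Define the potential
$$\Phi_t=\frac1\eta\ln\sum_{x\in\mathcal A_t}e^{\eta D_t(x)} .$$
Since $D_0\equiv1$, we have $\Phi_0=1+\delta$. The entropy of $\pi_t$ is at most $\ln N$, so
$$\max_{x\in\mathcal A_t}D_t(x)\le\Phi_t\le D_t(\pi_t)+\delta.\tag{2}$$

**Lemma 3** (Upper Bound on the Potential). *There is $\delta_0>0$, depending only on $\beta$, with the following property. If $\delta\le\delta_0$, then on every sample path and for all $t\le n$,*
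$$\Phi_t\le1+O(\delta)\qquad\text{and}\qquad\rho_t\ge\delta/8 .$$
*Consequently $W_n\ge c(\beta)s(x)-O(\delta)$ for every $x\in\mathcal A_n$.*

*Proof.* Put $\zeta=1/(\delta B)=\delta^2/\ln N$. Then $\eta\zeta=\delta$ and $1/(\delta T)\le\zeta$. We take $\delta_0$ small, so that $\eta\ge1$ and $\zeta\le1/16$.

We use induction. Fix $t<n$, and assume that $\rho_k>0$ and $\Phi_k\le2$ for all $k\le t$. In Steps 1–3 we fix $k\le t$ and evaluate the schedule at $\tau=k/T$.

*Step 1: the state moves slowly.* Write
$$a_k=\frac{R}{H(\rho_k)},\qquad m_k=\min\{\rho_k,1\},\qquad u_k(x)=\frac{v_{k+1}(x)}B,$$
$$\bar u_k=q_ku_k(\pi_k)=\rho_k-\rho_{k+1},\qquad g_k=\frac{q_ks(\pi_k)}T=W_{k+1}-W_k .$$
By (2), both terms of $D_k(x)$ lie in $[0,2]$ for $x\in\mathcal A_k$. Taking $x=x_{\rm safe}$ gives $a_k\le2$. Since $R\ge\delta/4$ and $r_k(\pi_k)\le1$,
$$q_k\ge m_k\ge\delta/8 .\tag{3}$$
Thus $\bar u_k/m_k\le8\zeta\le1/2$, and so $\rho_{k+1}\ge\delta/16$. Define
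$$e_k=\frac{\bar u_k}{m_k}+\frac{g_k}{W_k}+\frac1{T-k}+\frac1{k+\delta T}.$$
Then $1/T\le e_k=O(\zeta)$, and $u_k(x)\le\zeta$.

*Step 2: expansion of the score.* We have $(\ln H)'(\rho)=1/\min\{\rho,1\}$. Also $R'$ is Lipschitz and $R\ge(1-\tau)/4\ge\delta/4$. Hence
$$\frac{H(\rho_k)}{H(\rho_{k+1})}=1+\frac{\bar u_k}{m_k}+O(e_k^2),\qquad \frac{R(\tau+1/T)}{R}=1+\frac{R'}{TR}+O\Big(\frac\zeta T\Big),$$
where $|R'|/(TR)=O(e_k)$. Similarly,
$$\frac{W_k}{W_{k+1}}=1-\frac{g_k}{W_k}+O(e_k^2),\qquad \frac{w(\tau+1/T)\,s(x)}{W_k}=\frac{w\,s(x)}{W_k}+\frac{w's(x)}{TW_k}+O\Big(\frac\zeta T\Big).$$

Let $x\in\mathcal A_k$. From $W_k\ge\delta$, condition (S2) and $ws(x)/W_k\le2$ we get
$$\frac{w's(x)}{W_k}\le\min\Big\{\frac1\delta,\frac4\tau\Big\}\le\frac5{\tau+\delta},$$
so $w's(x)/(TW_k)\le5e_k$. Multiplying out the expansions gives
$$\Delta_k(x)\triangleq D_{k+1}(x)-D_k(x)=L_k(x)+O\big(e_k^2+u_k(x)^2+\zeta/T\big),$$
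where
$$L_k(x)=a_kr_k(x)\Big(\frac{R'}{TR}+\frac{\bar u_k}{m_k}\Big)-a_ku_k(x)+\frac{w's(x)}{TW_k}-\frac{w\,s(x)\,g_k}{W_k^2}.$$
In particular $|\Delta_k(x)|=O(e_k+u_k(x))=O(\zeta)$.

*Step 3: drift of the potential.* Let $\Gamma_k$ be the quantity of Lemma 2 at $(\tau,\rho_k,W_k,r_k(\pi_k),s(\pi_k))$. Since $q_kr_k(\pi_k)=\min\{r_k(\pi_k),\rho_k\}\le m_k$,
$$L_k(\pi_k)=\frac{\Gamma_k}T+a_ku_k(\pi_k)\Big(\frac{q_kr_k(\pi_k)}{m_k}-1\Big)\le\frac{\Gamma_k}T .$$
For small $\delta_0$ we have $\eta|\Delta_k(x)|=O(\delta)\le1$. We use $\mathcal A_{k+1}\subseteq\mathcal A_k$ and $e^z\le1+z+z^2$ for $|z|\le1$ to obtain
$$\Phi_{k+1}-\Phi_k\le\frac1\eta\ln\sum_x\pi_k(x)e^{\eta\Delta_k(x)}\le\frac{\Gamma_k}T+E_k,\tag{4}$$
where, because $u_k(x)^2\le u_k(x)/B$,
$$0\le E_k=O\Big(\eta e_k^2+\frac{\eta\,u_k(\pi_k)}B+\frac\zeta T\Big).$$

*Step 4: total error.* All sums below run over $k\le t$. We have
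$$\sum_k\frac{\bar u_k^2}{m_k^2}\le\frac1B\int_{\delta/16}^{\beta}\frac{d\rho}{\min\{\rho,1\}^2}=O(\zeta).$$
Since $W_{k+1}\le2W_k$,
$$\sum_k\frac{g_k^2}{W_k^2}\le\frac2T\sum_k\Big(\frac1{W_k}-\frac1{W_{k+1}}\Big)\le2\zeta .$$
The sums of $(T-k)^{-2}$ and of $(k+\delta T)^{-2}$ are $O(1/(\delta T))$. Hence $\sum_ke_k^2=O(\zeta)$. By (3),
$$\frac1B\sum_ku_k(\pi_k)\le\frac8{\delta B}\sum_k\bar u_k\le8\beta\zeta .$$
Altogether $\sum_kE_k=O(\eta\zeta)=O(\delta)$.

*Step 5: closing the induction.* Let $j\le t$ be the last index with $\Phi_j\le1+\delta$. Step 2 gives $\Phi_{j+1}\le1+\delta+O(\zeta)$. For $j<k\le t$, inequality (2) gives $D_k(\pi_k)>1$, so $\Gamma_k\le0$ by Lemma 2. Summing (4) over these $k$ yields $\Phi_{t+1}\le1+O(\delta)$. The constant does not depend on $t$, so this is at most 2 for small $\delta_0$. The induction is complete, and the argument for (3) gives $\rho_t\ge\delta/8$ for all $t\le n$.

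Finally, for $x\in\mathcal A_n$ we have $w(n/T)s(x)/W_n\le\Phi_n$, and $w(n/T)\ge c(\beta)-O(\delta)$. This proves the last claim. □

### B. Feasibility and Savings

**Theorem 1** (Guarantee of TRR). *Let $\beta\in[1/2,3/4]\cup[1,\infty)$. For every menu, every $\epsilon$ and every adaptive adversary, TRR is $\beta$-feasible and*
$$\mathbb E[S_T]\ge c(\beta)\,T\,\mathbb E[s^*]-O\Big(T^{2/3}\big(\epsilon^{-1}\ln N\big)^{1/3}\Big).$$
*In particular, a feasible policy guarantees the share $c(1)=e/(e+\ln4-1)>0.8755$.*

*Proof.* Each slot adds at most one violation, so the guard ensures $\beta$-feasibility. The error term is $O(\delta T)$, so we may assume $\delta\le\delta_0$.

Since $x^*\in\mathcal A_n$, Lemma 3 gives
$$\mathbb E\sum_{t\le n}s(\tilde x_t)=T\big(\mathbb E[W_n]-\delta\big)\ge c(\beta)\,T\,\mathbb E[s^*]-O(\delta T).$$
It remains to show that the guard acts with probability $O(\delta)$. Consider
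$$M=\sum_{t\le n}\big(v_t(\tilde x_t)-q_{t-1}v_t(\pi_{t-1})\big)=\sum_{t\le n}v_t(\tilde x_t)-(\beta-\rho_n)B .$$
This is a sum of martingale differences. A variable in $[0,1]$ has variance at most its mean, so $\mathbb E[M^2]\le\beta B$. If the guard acts, then
$$M>\rho_nB-1\ge\delta B/8-1\ge\delta B/16 .$$
By Chebyshev's inequality this has probability at most $256\beta/(\delta^2B)=O(\delta)$. □

### C. No Policy Does Much Better

The hard workload consists of rare spikes that become rarer over time, followed at a random moment by a flat load.

**Theorem 2** (Impossibility). *Consider one resource. Let $\beta\ge1/2$, $\ell=1/(1+e^{4\beta-2})$ and $\epsilon\le2\ell$. Suppose that a randomized policy has at most $\beta\epsilon T+o(T)$ expected violations, uniformly over request sequences, and guarantees the share $c$. Then*
$$c\le\frac1{1+e^{2-4\beta}}+\beta\epsilon .$$

*Proof.* Let $\sigma(\tau)=1$ for $\tau\le2\ell$ and $\sigma(\tau)=\sqrt{\ell/(\tau-\ell)}$ for $2\ell\le\tau\le1$. Then $\sigma$ is nonincreasing, $\sigma(1)=e^{1-2\beta}$, and
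$$\frac1{2\ell}\int_0^\tau\sigma(y)\,dy=\frac1{\sigma(\tau)}\qquad\text{for }\tau\ge2\ell.\tag{5}$$

*The workload.* In the *spike process* the requests are independent. With probability $\epsilon\sigma(t/T)/(2\ell)$ the request $\lambda_t$ is uniform on $[0,1]$, and otherwise it is zero. A reservation with savings $s$ is thus violated in slot $t$ with probability $\epsilon s\,\sigma(t/T)/(2\ell)$.

Independently, draw $U$ uniformly from $[0,1]$ and set
$$Z=\max\{U,\sigma(1)\},\qquad\Theta=\ell\,(1+Z^{-2})\in[2\ell,1].$$
Then $\sigma(\Theta)=Z$ and $\mathbb P(\Theta\ge\tau)=\sigma(\tau)$ on $[0,1]$. Moreover,
$$\mathbb E[Z]\ge\tfrac12,\qquad\mathbb E[1/Z]=1+\ln\frac1{\sigma(1)}=2\beta.\tag{6}$$
The workload follows the spike process for $t\le\Theta T$ and equals $1-Z$ afterwards.

*The oracle.* Fix $\gamma\in(0,1)$ and condition on $Z$. The reservation with savings $(1-\gamma)Z$ is never violated after $\Theta T$. By (5), its number of violations up to $\Theta T$ has mean at most $(1-\gamma)\epsilon T$. This number is a sum of independent indicators, so it is at most $\epsilon T$ with probability tending to one, uniformly in $Z$. Since $\gamma$ is arbitrary, $\mathbb E[s^*]\ge\mathbb E[Z]-o(1)$.

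*The policy.* Let $y_t$ be its expected savings in slot $t$ when the spike process is never interrupted. Its violation guarantee on that process gives
$$\sum_t\sigma(t/T)\,y_t\le2\ell\beta T+o(T).$$
Since $\Theta$ is independent of the spikes and $\mathbb P(t\le\Theta T)=\sigma(t/T)$, the left side equals the expected savings in the slots $t\le\Theta T$ of our workload.

In a later slot the policy saves at most $Z$, plus at most $1-Z$ if the slot is violated. Given $Z$, the expected number of violated slots is at most $\beta\epsilon T+o(T)$. Therefore
$$\frac{\mathbb E[S_T]}T\le2\ell\beta+\mathbb E[Z(1-\Theta)]+\beta\epsilon\,(1-\mathbb E[Z])+o(1).$$
By (6), $\mathbb E[Z\Theta]=\ell\,\mathbb E[Z]+2\ell\beta$ and $1-\mathbb E[Z]\le\mathbb E[Z]$. Hence
$$\frac{\mathbb E[S_T]}T\le(1-\ell+\beta\epsilon)\,\mathbb E[Z]+o(1).$$
Averaging the policy's guarantee over the workload gives $c\le1-\ell+\beta\epsilon$, and $1-\ell=1/(1+e^{2-4\beta})$. □

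### D. The Price of Hindsight

Let $c^*(\beta)$ be the supremum of the shares that $\beta$-feasible policies can guarantee for one resource and every $\epsilon>0$.

**Corollary 1** (Optimal Share). *With the same budget as the oracle,*
$$0.8755<\frac e{e+\ln4-1}\le c^*(1)\le\frac{e^2}{1+e^2}<0.8808 .$$
*For $\beta\in[1/2,3/4]$ we have exactly $c^*(\beta)=1/(1+e^{2-4\beta})$. For $\beta\ge1$,*
$$\frac1{1+e^{4\beta-2}}\le1-c^*(\beta)\le(\ln4-1)\,e^{-\beta}.$$

*Proof.* Apply Theorem 1 to the grid of Section II-A, and let $\epsilon\to0$ in Theorem 2. □

### E. Convex Constraints and Bandit Feedback

**Corollary 2** (Other Models). *For $\beta$ as in Theorem 1, a $\beta$-feasible policy guarantees the share $c(\beta)$ in each of the following models.*

*(a) The set $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter at most 1, and it contains $x_{\rm safe}$. The savings $s:\mathcal X\to[0,1]$ are continuous and concave. Each $v_t:\mathcal X\to[0,1]$ is convex with subgradients of norm at most 1. Here the policy is deterministic and its error term does not depend on $d$.*

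*(b) The menu is finite, the functions $v_t$ are fixed in advance, and only $v_t(x_t)$ is observed.*

*Proof.* (a) Let $J=\lceil T^{1/3}\rceil$. On each nonempty set $\mathcal X_j=\{s\ge j/J\}$, $1\le j\le J$, run online gradient descent [18] with losses $v_t$ and step $1/\sqrt T$. Its iterates $y_t^j$ satisfy
$$\sum_tv_t(y_t^j)\le\min_{x\in\mathcal X_j}\sum_tv_t(x)+\sqrt T .$$
Put $y_t^0=x_{\rm safe}$ and $\theta=B/(B+\sqrt T)$. Compute $(q_t,\pi_t)$ by TRR on the menu whose item $j$ has savings $j/J$ and violations $\theta v_t(y_t^j)$. Item $\lfloor Js^*\rfloor$ stays within the budget $B$. In slot $t\le n$ reserve
$$\theta q_{t-1}\sum_j\pi_{t-1}(j)\,y_t^j+(1-\theta q_{t-1})\,x_{\rm safe},$$
and afterwards reserve $x_{\rm safe}$. By convexity and Lemma 3, the violations total at most $(\beta-\rho_n)B\le\beta B$. By concavity, the savings are at least
$$\theta T(W_n-\delta)\ge c(\beta)Ts^*-O\big(\delta T+T^{2/3}+\sqrt T/\epsilon\big).$$

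(b) Let $\gamma=\big(N\ln N/(\epsilon^2T)\big)^{1/4}$, which we may assume is small, and let $p=\gamma\epsilon$. In each slot $t\le n$, with probability $p$, explore a uniformly random reservation. Let $\hat v_t(x)=v_t(x)$ if $x$ was explored in slot $t$, and $\hat v_t(x)=0$ otherwise. Its mean is $(p/N)v_t(x)$.

Compute $(q_t,\pi_t)$ by TRR from the functions $\hat v_t$, with oracle budget $\hat B=(1+\gamma)pB/N$. The resulting parameter satisfies $\delta\le\gamma$. When not exploring, follow the draw of TRR with probability $1-10\gamma$, and otherwise use $x_{\rm safe}$. Apply the guard, with threshold $\beta B-1$, to the true violations. We analyze the run without the guard.

Lemma 3 gives $\sum_tq_{t-1}\hat v_t(\pi_{t-1})\le\beta\hat B$. This sum and $\sum_t\hat v_t(x^*)$ differ from the sums of their conditional means by martingales of variance $O(\hat B)$. By Chebyshev's inequality, both differences are at most $\gamma pB/N$ in absolute value, except with probability $O(\gamma)$. In that case $x^*\in\mathcal A_n$ and
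$$\sum_tq_{t-1}v_t(\pi_{t-1})\le\beta(1+\gamma)B+\gamma B .$$
The conditional means of the true violations then sum to at most
$$\gamma B+(1-10\gamma)\big(\beta(1+\gamma)B+\gamma B\big)\le\beta B-2\gamma B .$$
The true violations differ from this sum by a martingale of variance $O(B)$, and $\gamma^3B\ge1$. So the guard acts with probability $O(\gamma)$. By Lemma 3, the expected savings are at least $c(\beta)Ts^*-O(\gamma T)$. □

## V. Numerical Evaluation of the Bounds

Table I evaluates Corollary 1 to four decimals. It reports worst-case guarantees; we have not run experiments on traces.

TABLE I. SHARE OF THE ORACLE'S SAVINGS

| Budget multiplier $\beta$ | 1/2 | 3/4 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Guaranteed by TRR, every $\epsilon$ | 0.5000 | 0.7311 | 0.8756 | 0.9503 | 0.9930 |
| Limit for any policy, $\epsilon\to0$ | 0.5000 | 0.7311 | 0.8808 | 0.9975 | >0.9999 |

The guarantee also accommodates two practical concerns raised in [1].

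**Stable reservations.** Suppose that the workload does not react to the policy. Then the reservation can be held fixed over blocks of $L$ slots. Applying Theorem 1 to the block averages of $v_t$ leaves the share unchanged and multiplies the error term by $L^{1/3}$.

**Unbounded requests.** Suppose that $\lambda_t\le\Lambda_t$ for a Gaussian cap with known distribution. Fix $\theta\in(0,1)$ and let $\bar\Lambda$ be the $(1-\theta\epsilon)$-quantile of the cap. Run TRR with $\beta=1$ on the requests clipped at $\bar\Lambda$, and replace each decision by $\bar\Lambda$ with probability $\theta$. The expected violations are at most $(1-\theta)\epsilon T+\theta\epsilon T=\epsilon T$. The policy obtains the share $(1-\theta)c(1)$ of the oracle's savings relative to $\bar\Lambda$.

## VI. Conclusion

Although no policy has sublinear regret against the $T$-slot oracle, known costs limit the loss to about one eighth of the oracle's savings, for every violation target. Reaching this level with 0–1 violations requires randomization, and it requires spending the budget ahead of schedule on some stationary workloads. The loss falls exponentially as the violation budget grows. The exact value of $c^*(1)$ within $[0.8755,0.8808]$ and the exact rate of this exponential decay remain open.
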